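# Attaining the Offline Minimum Delay Causally in an Energy Harvesting System: Tight Bandwidth and Energy Margins for Gaussian-Type Channels

Claude

*Autonomous unpublished manuscript*

**Abstract**—The delay-minimal schedule of an energy harvesting transmitter is known when all energy and data arrivals are revealed in advance. We remove this assumption and determine the cost of removing it. We treat a single non-fading link with unlimited battery and buffer, and a Gaussian-type rate function such as $\log(1+p)$. The causal transmitter has $w$ times the bandwidth and $\kappa$ times the energy of the offline one. For every fixed $w>1$, an explicit causal policy has average delay no larger than the offline minimum, for arbitrary arrivals of $N$ packets, with $\kappa=O((\log N)^{1/w}(\log\log N)^{1/w-1})$. This order is necessary even for coming within a constant factor of the offline minimum. For constant $\kappa$, we find explicit thresholds $1=V_0<V_1<\cdots$ such that the optimal competitive ratio is $\Theta(N^{1/K})$ whenever $V_{K-1}<\kappa<V_K$. All lower bounds hold for randomized policies.

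## I. INTRODUCTION

We study a transmitter that is powered by harvested energy and must deliver packets that arrive over time. Reference [1] minimized the completion time in such a system. Tong, Ulukus, and Chen [2] turned to the average delay of the bits, and expressed the optimal power through two Lagrange multiplier functions. Reference [3] added finite batteries and buffers, and treated a two-user broadcast channel. Reference [4] solved a slotted version with fading. All of these solutions are *offline*: they need every future arrival. Causal policies for delay have been studied under statistical models of the arrivals, e.g., in [5], [6]. For arbitrary arrivals, the completion time of a known amount of data can be approximated causally within a factor of 2, and this factor is optimal [7]–[9]. To our knowledge, no such guarantee was known for the average delay.

In this paper, we ask whether the minimum delay of [2] can be attained with no knowledge of the future. With the same resources it cannot, since energy spent on speed now may be needed to deliver a later packet at all. Following the resource augmentation approach of [10], we give the causal transmitter $w$ times the bandwidth and $\kappa$ times the energy.

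For Gaussian-type rate functions and any $w>1$, we show that an energy factor growing more slowly than $\log N$ suffices to attain the offline minimum, and we find the smallest such factor up to a constant. The policy uses no statistics and does not know $N$. In [2], the power decreases with the time that *remains* until a horizon computed from future arrivals. Our policy uses the time that has *elapsed* in the current busy period instead. For constant margins, we determine the order of the optimal competitive ratio, except at a discrete set of thresholds. We also show that neither margin can be dropped.

The closest techniques come from processor speed scaling. Reference [11] observed that, with polynomial power functions, flow time under a fixed energy budget admits no constant competitive ratio. Our converses quantify this obstruction. References [11]–[13] instead minimize the sum of delay and energy, by making the power proportional to the backlog. That rule and the potential function argument of [13] are the basis of Lemma 5 below. They do not by themselves enforce energy causality. We also use the standard doubling technique.

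## II. SYSTEM MODEL AND PROBLEM FORMULATION

We use the single-user, non-fading model of [2], with unlimited battery and buffer. An *instance* consists of finitely many energy arrivals and packets, of arbitrary positive sizes and at arbitrary times. The first of each arrives at time 0. Let $E_a(t)$ and $B_a(t)$ be the energy and data that arrive in $[0,t]$, with $E_a(0^-)=B_a(0^-)=0$.

The rate function $r$ is increasing, strictly concave and continuously differentiable. We assume that it is of *Gaussian type*:

$$r(0)=0,\qquad r'(0)=1,\qquad |r(p)-\log(1+p)|\le c_0\quad\text{for all }p\ge0. \tag{1}$$

Logarithms are natural. After a change of units, (1) covers every such function with $r(0)=0$, $r'(0)<\infty$ and $r(p)=d\log p+O(1)$ as $p\to\infty$, where $d>0$. This includes scalar, parallel and MIMO Gaussian channels. It is narrower than the class of all concave functions allowed in [2].

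Let $P=r^{-1}$, and let $g(\rho)=P(\rho)/\rho$ be the energy per bit at rate $\rho$. The function $g$ is increasing, $g(0)=1$, and

$$c\,\frac{e^\rho}{1+\rho}\le g(\rho)\le C\,\frac{e^\rho}{1+\rho}. \tag{2}$$

Throughout, $c$ and $C$ denote positive constants that may depend on $r$ and on fixed parameters, but not on the instance or on $N$.

A policy is described by its rate $\rho(t)\ge0$. Its departure curve is $B(t)=\int_0^t\rho$, and its backlog is $Q=B_a-B$. Bits leave in order of arrival, and their total delay is

$$D=\int_0^\infty Q(t)\,dt .$$

An *offline policy*, marked by the superscript $\circ$, satisfies $B^\circ(t)\le B_a(t)$ and $\int_0^tP(\rho^\circ)\le E_a(t)$ for all $t$. Let $D^*$ be the infimum of the delay over offline policies. This is the quantity minimized in [2], and we consider only instances with $D^*<\infty$. Since $P(\rho)\ge\rho$ and $B^\circ$ is continuous,

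$$B^\circ(t)\le A(t^-),\qquad\text{where } A=\min\{B_a,E_a\}. \tag{3}$$

With $w\ge1$ times the bandwidth, power $p$ yields rate $w\,r(p/w)$. Thus, rate $\rho$ requires power

$$P_w(\rho)=wP(\rho/w)=\rho\,g(\rho/w).$$

A *causal $(w,\kappa)$-policy* chooses $\rho(t)$ from the arrivals in $[0,t]$, possibly at random, and always satisfies

$$B(t)\le B_a(t),\qquad \int_0^tP_w(\rho)\le\kappa E_a(t).$$

Its competitive ratio is the supremum of $\mathbb E[D]/D^*$ over instances with at most $N$ packets. The number of energy arrivals is unrestricted. Let $\mathrm{CR}_N(w,\kappa)$ be the infimum of this ratio over causal $(w,\kappa)$-policies.

## III. FINDING ORDER-OPTIMAL CAUSAL POLICIES

We first state the results, all of which assume (1). For $N\ge16$, let $\ell_N=\log(\log N\cdot\log\log N)\ge1$, and define

$$\kappa_N(w)=g(\ell_N/w)=\Theta\!\left(\frac{(\log N\cdot\log\log N)^{1/w}}{1+w^{-1}\log\log N}\right).$$

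**Theorem 1** *Fix $w_0>1$.*

*(a) There is a deterministic causal policy, independent of $N$ and $w$, such that*

$$\int_0^tQ\le\int_0^tQ^\circ\quad\text{for every $t$ and every offline policy.}$$

*In particular, $D\le D^*$. For all $w\ge w_0$ and $N\ge16$, it is a $(w,C\kappa_N(w))$-policy on instances with at most $N$ packets.*

*(b) For every $\gamma\ge1$ there is $c_\gamma>0$ such that, for all large $N$ and all $w\ge1$, every causal $(w,\kappa)$-policy with competitive ratio at most $\gamma$ has $\kappa\ge c_\gamma\kappa_N(w)$.*

For fixed $w>1$, the energy factor needed to attain the offline minimum is therefore $\Theta((\log N)^{1/w}(\log\log N)^{1/w-1})$. A bounded energy factor suffices if and only if $w=\Omega(\log\log N)$.

Next, for fixed $w>1$, define

$$V_0=1,\qquad V_k=V_{k-1}+\sup_{\rho>0}\frac{g(\rho/w)-V_{k-1}}{g(\rho)}. \tag{4}$$

Each increment lies in $(0,1]$, because $g$ is increasing and unbounded. Also $V_k\to\infty$, since a bounded sequence would have increments bounded away from zero.

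**Theorem 2** *Fix $w>1$, an integer $K\ge1$, and $\kappa$.*

*(a) If $\kappa>V_{K-1}$, a deterministic causal $(w,\kappa)$-policy that does not know $N$ has competitive ratio $O(N^{1/K})$.*

*(b) If $\kappa<V_K$, then $\mathrm{CR}_N(w,\kappa)=\Omega(N^{1/K})$.*

*Hence, $\mathrm{CR}_N(w,\kappa)=\Theta(N^{1/K})$ for $V_{K-1}<\kappa<V_K$.*

**Theorem 3** *For every fixed $\kappa$, $\mathrm{CR}_N(1,\kappa)=\Omega(N/\log N)$. For every $w\ge1$ and $N\ge2$, $\mathrm{CR}_N(w,1)=\infty$.*

The proofs are in three parts: the policy of Theorem 1, the policy of Theorem 2, and the converses. Let $\hat E(t)$ be the smallest number $2^i$, $i\in\mathbb Z$, that is at least $E_a(t)$. An *epoch* is a maximal interval on which $\hat E$ is constant.

### A. A Policy That Attains the Offline Minimum

Let $\hat A=\min\{B_a,\hat E\}$. A *busy period* is a maximal interval on which $B<\hat A$. Every busy period begins at a jump of $\hat A$.

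---

**Algorithm 1** Causal transmission based on elapsed busy time

At each time $t$:

1. Let $a(t)$ be the time since the current busy period began. Set $a(t)=0$ outside busy periods.
2. Let $G(t)$ be the integral of $a$ from the start of the current epoch to $t$. Set $\lambda(t)=G(t)/\hat E(t)$.
3. Outside busy periods, stay silent. In a busy period, transmit at rate

$$\rho(t)=c_0+\frac52+\log^+\frac{a(t)}{\lambda(t)}. \tag{5}$$

---

The rate is singular at most once per epoch, when $G$ leaves zero. This singularity is logarithmic, so the policy is well defined.

Lemma 1 bounds the delay. Each busy period gains a quadratic amount over any offline policy, apart from a charge for the energy that the offline policy spends. The multiplier $\lambda$ is chosen so that the gains pay for the charges.

**Lemma 1** *Under Algorithm 1, $\int_0^tQ\le\int_0^tQ^\circ$ for every $t$ and every offline policy.*

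**Proof:** Let $y,\lambda>0$ and $q=\max\{1,y/\lambda\}$. Since $\log(1+p)\le\log q+p/q$, (1) gives

$$y\,r(p)\le\lambda p+y\left(c_0+\log^+(y/\lambda)\right). \tag{6}$$

Consider a busy period $[s,s+T]$, cut off at $t$ if necessary. By (3), $B(s)=\hat A(s^-)\ge B^\circ(s)$. Therefore,

$$\int_s^{s+T}(B^\circ-B)\le\int_0^T(T-a)\left(\rho^\circ(s+a)-\rho(s+a)\right)da .$$

Apply (6) with $y=T-a$, $\lambda=\lambda(s+a)$ and $p=P(\rho^\circ(s+a))$, and use

$$\log^+\frac{T-a}{\lambda}\le\log^+\frac a\lambda+\log\frac Ta .$$

The term $\log^+(a/\lambda)$ cancels against (5), and we obtain

$$\int_s^{s+T}(B^\circ-B)\le\int_s^{s+T}\lambda P(\rho^\circ)+\int_0^T(T-a)\left(\log\frac Ta-\frac52\right)da .$$

The last integral equals $\frac34T^2-\frac54T^2=-\frac12T^2$, which is minus the integral of $a$ over the busy period. Outside busy periods, $B=\hat A\ge B^\circ$. Summing,

$$\int_0^t(Q-Q^\circ)\le\int_0^t\lambda P(\rho^\circ)-\int_0^ta. \tag{7}$$

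Now consider an epoch, cut off at $t$, and let $G_{\rm end}$ be the integral of $a$ over it. In this epoch, $\lambda\le G_{\rm end}/\hat E$, and the offline policy spends energy at most $\hat E$. The epoch thus contributes at most $G_{\rm end}-G_{\rm end}=0$ to the right side of (7). ■

**Lemma 2** *If $w\ge w_0>1$ and there are at most $N$ packets, $N\ge16$, then Algorithm 1 satisfies $\int_0^tP_w(\rho)\le C\kappa_N(w)E_a(t)$ for all $t$.*

**Proof:** Fix an epoch with $\hat E=F$. Until it ends, at most $F$ bits are sent, at rates above 1. The total busy time so far is therefore at most $F$, and $G\le F^2$. At busy times, $\dot G=a$ and

$$e^{\rho}\le C(1+F\dot G/G). \tag{8}$$

Let $I_0$ be the set of busy times in the epoch at which $G>F^2/N$. For $i\ge1$, let $I_i$ be the set of those at which $e^{-i}F^2/N<G\le e^{1-i}F^2/N$. By (8),

$$\int_{I_0}e^\rho\le CF\log N,\qquad \int_{I_i}e^\rho\le CF\quad(i\ge1). \tag{9}$$

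Inside an epoch, $\hat A$ jumps only at packet arrivals, so at most $N$ busy periods meet the epoch. If their parts up to some time have lengths $T_1,T_2,\dots$, then at that time

$$G\ge\frac12\sum_jT_j^2\ge\frac1{2N}\Big(\sum_jT_j\Big)^2 .$$

Hence, $|I_i|\le CFe^{-i/2}$ for $i\ge1$. Since $P_w(\rho)\le P_{w_0}(\rho)\le Ce^{\rho/w_0}$, Hölder's inequality and (9) give

$$\sum_{i\ge1}\int_{I_i}P_w(\rho)\le C\sum_{i\ge1}|I_i|^{1-1/w_0}F^{1/w_0}\le CF .$$

For $I_0$, write $\ell=\ell_N$. We claim that

$$P_w(\rho)\le g(\ell/w)\left(\rho+C\ell e^{\rho-\ell}\right). \tag{10}$$

For $\rho\le\ell$, this follows from the monotonicity of $g$. For $\rho>\ell$, (2) gives $g(\rho/w)\le Cg(\ell/w)e^{(\rho-\ell)/w_0}$. Also, $\rho\le\ell(1+\rho-\ell)\le C\ell e^{(1-1/w_0)(\rho-\ell)}$. Multiplying these bounds proves (10).

Since $\ell e^{-\ell}\le2/\log N$ and $\int_{I_0}\rho\le F$, (9) and (10) give $\int_{I_0}P_w(\rho)\le Cg(\ell/w)F$. The epoch thus uses energy at most $C\kappa_N(w)F$. The values of $F$ for the epochs begun by time $t$ sum to at most $2\hat E(t)<4E_a(t)$. ■

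Lemmas 1 and 2 prove Theorem 1(a).

### B. A Policy for a Constant Energy Margin

Fix $w>1$ and $\kappa>V_{K-1}$. Every bit costs at least one unit of energy, so we track the *excess power*

$$h(\rho)=P_w(\rho)-\rho .$$

This function is increasing and strictly convex, with $h(0)=h'(0)=0$. With $U_k=V_k-1$, (4) implies

$$h(\rho)\le U_{k-1}\,\rho+(U_k-U_{k-1})P(\rho)\quad\text{for all }\rho\ge0. \tag{11}$$

We need two elementary lemmas.

**Lemma 3** *(i) $h\le P$, and $h(\rho)/P(\rho)\to0$ as $\rho\to\infty$. (ii) $h'\ge c\,h$. (iii) For each $\delta>0$ there is $\eta>0$ such that $P_w(v+\eta)\le(1+\delta)(P_w(v)+\eta)$ for all $v\ge0$.*

**Proof:** For large $\rho$, both $h$ and $P_w$ are of order $e^{\rho/w}$, while $P$ is of order $e^\rho$. Together with $P_w\le P$, this gives (i).

It also gives a constant $L$ with $h(\rho-L)\le h(\rho)/2$ for large $\rho$. There, convexity yields $h'\ge h/(2L)$. For bounded $\rho$, use $h(\rho)\le\rho h'(\rho)$. This proves (ii).

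For (iii), note that $P_w(v+\eta)-P_w(v)\le\eta P_w'(v+\eta)$. Choose $v_0\in(0,1]$ with $P_w'(2v_0)\le1+\delta$, and let $\eta\le v_0$. This settles $v\le v_0$. For $v\ge v_0$, we have $P_w'(v+1)\le P_w(v+2)\le C_1P_w(v)$ for some $C_1$. It suffices to also take $\eta\le\delta/C_1$. ■

**Lemma 4** *Let an offline policy have $\int_0^tQ^\circ\le d$ and spend energy at most $F$ by time $t$. Consider a set of bits that it sends by time $t$. Suppose they form at most $n$ groups, and all bits of a group arrive before any of them is sent. For any $\varrho>0$, at most $\sqrt{2n\varrho d}$ of these bits are sent at rates up to $\varrho$, and at most $F/g(\varrho)$ at higher rates.*

**Proof:** If $y_i$ bits of group $i$ are sent at rates up to $\varrho$, their waiting times total at least $y_i^2/(2\varrho)$. Thus $\sum_i y_i^2\le2\varrho d$, and the Cauchy–Schwarz inequality gives the first bound. Each remaining bit costs at least $g(\varrho)$. ■

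We now define the policy. Choose $1<\alpha<\beta<w$ and an integer $J\ge K$ with

$$\beta\left(1-\frac K{J+1}\right)>\alpha. \tag{12}$$

Then choose a small $\delta\in(0,1)$, take $\eta$ from Lemma 3, and finally choose a large $\Gamma\ge2/\delta^2$.

Let $N(t)$ be the number of packets that arrive in $[0,t]$. Let $R(t)$ be the smallest power of two with $R(t)^K\ge\Gamma N(t)$. Define

$$\Delta(t)=\inf\int_0^tQ^\circ ,$$

where the infimum is over offline policies. This is the problem of [2] with horizon $t$. The function $\Delta$ is continuous, nondecreasing, at most $D^*$, and determined by the arrivals up to $t$.

The *level* $j(t)$ is the largest $j\in\{1,\dots,J\}$ with $\Delta(t)<\hat E(t)^2R(t)^{-j}$. It is 0 if there is no such $j$. A *phase* is a maximal interval $[s,s')$ on which $(\hat E,R,j)$ is constant. Both $\hat E$ and $R$ are nondecreasing, and $j$ is nonincreasing while they are constant. Hence, each triple occurs in at most one phase.

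---

**Algorithm 2** Causal transmission with a constant energy margin

1. In a phase $[s,s')$ of level $j\ge1$, set $\lambda=\Gamma\hat ER^{-j}$ and run the reference curve

$$X(s)=A(s^-),\qquad \dot X=\rho_1=h^{-1}\!\left(\frac{A-X}{\lambda}\right).$$

In a phase of level 0, set $\rho_1=0$.

2. Set $\rho_2(t)=\beta\log^+\big(\delta\hat E(t)/B(t)\big)$.
3. If $B(t)<A(t)$, transmit at rate $\rho=\eta+\max\{\rho_1,\rho_2\}$. Otherwise, stay silent.

---

In each of these differential equations, the right side is nonincreasing in the unknown. The only singularity, at $B=0$, is integrable. The policy is therefore well defined, and $X\le A$.

The next lemma adapts the potential function argument of [13]. It is important that $h(\rho^\circ)$ appears with coefficient exactly one.

**Lemma 5** *In a phase $[s,s')$ of level at least 1, let $z=(B^\circ-X)^+$ for any offline policy, and let*

$$H=\int_s^{s'}h(\rho^\circ)\,\mathbf 1\{B^\circ>A(s^-)\}.$$

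*Then $\int_s^{s'}z\le\lambda H$, and $z^2\le C\lambda H$ throughout the phase. Moreover,*

$$\int_s^{s'}h(\rho_1)\le H+\frac1\lambda\int_s^{s'}Q^\circ. \tag{13}$$

**Proof:** By (3), $z(s)=0$. Let $\Phi(z)=\int_0^zh'(h^{-1}(x/\lambda))\,dx$. When $z>0$, we have $B^\circ>A(s^-)$. Also $z\le A-X$, so $\sigma=h^{-1}(z/\lambda)\le\rho_1$. By convexity,

$$\frac d{dt}\Phi(z)=h'(\sigma)(\rho^\circ-\rho_1)\le h'(\sigma)(\rho^\circ-\sigma)\le h(\rho^\circ)-\frac z\lambda .$$

Integrating gives $\Phi(z(t))+\lambda^{-1}\int_s^tz\le H$. Lemma 3(ii) gives $\Phi(z)\ge cz^2/\lambda$, which proves the first two claims. Finally, $\lambda h(\rho_1)=A-X\le z+Q^\circ$, which gives (13). ■

**Lemma 6** *If $\delta$ is small enough, and then $\Gamma$ is large enough, Algorithm 2 is a $(w,\kappa)$-policy.*

**Proof:** Fix $t$, and cut off all phases at $t$. Let $\bar E=E_a(t)$ and $F_0=\hat E(t)<2\bar E$. We first bound $\int_0^th(\rho_1)$.

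Let $F\le F_0$ be a power of two, and consider the phases with $\delta F\le\hat E\le F$. Assign to such a phase $[s,s')$ a *class*: the largest $k\in\{1,\dots,J\}$ with $\Delta(s')\le F^2R^{-k}$, or 0 if there is none. The class is nonincreasing from one phase to the next, and it is at least the level. In particular, $\rho_1=0$ in class 0.

The phases of a class $k\ge1$ form an interval $[u,u')$. Let $R'$ be the value of $R$ in the last of them. Choose an offline policy with $\int_0^{u'}Q^\circ\le2F^2(R')^{-k}$. In each of these phases, either $\rho_1=0$ or $\lambda\ge\Gamma\delta F(R')^{-k}$. Summing (13) and using $\Gamma\ge2/\delta^2$,

$$\int_u^{u'}h(\rho_1)\le H_k+\delta F,\qquad H_k=\int_u^{u'}h(\rho^\circ)\,\mathbf 1\{B^\circ>A(u^-)\}. \tag{14}$$

We always have $H_k\le F$, since $h\le P$. We need two sharper bounds.

First, let $k\ge K$. If $n$ packets arrive before $u'$, then $\int_0^{u'}Q^\circ\le2F^2/(\Gamma n)$. Choose $\varrho$ such that $h\le\delta P$ at rates above $\varrho$. Lemma 4, with the packets as groups, gives

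$$H_k\le 2Fg(\varrho)\sqrt{\varrho/\Gamma}+\delta F\le2\delta F$$

for large $\Gamma$.

Second, let $k<K$, and put $x=A(u^-)$ and $x'=A(u'^-)$. The integral $H_k$ involves at most $x'-x$ bits. They are sent after the first $x$ bits, which cost at least $x$. Hence, they use energy at most $\bar E-x$. By (11),

$$H_k\le U_{k-1}(x'-x)+(U_k-U_{k-1})(\bar E-x)=U_k(\bar E-x)-U_{k-1}(\bar E-x').$$

The classes occur consecutively in decreasing order, and $U_k$ is increasing. These bounds therefore telescope, and $\sum_{1\le k<K}H_k\le U_{K-1}\bar E$.

Taking $F=F_0$, the phases with $\hat E\ge\delta F_0$ contribute at most $U_{K-1}\bar E+3J\delta F_0$ to $\int_0^t h(\rho_1)$. For each power of two $F<\delta F_0$, (14) and $H_k\le F$ show that the phases with $\hat E=F$ contribute at most $2JF$. In total,

$$\int_0^th(\rho_1)\le(U_{K-1}+14J\delta)\bar E. \tag{15}$$

When the transmitter is active, $\rho_2\le\dot B$, so $h(\rho_2)\le g(\rho_2/w)\dot B$. Also, $\rho_2>0$ only if $B<\delta F_0$. By (2) and $\beta<w$,

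$$\int_{\rm active}h(\rho_2)\le C\int_0^{\delta F_0}\left(\frac{\delta F_0}{x}\right)^{\beta/w}dx\le C\delta\bar E, \tag{16}$$

where $C$ does not depend on $\delta$ or $\Gamma$.

By Lemma 3(iii), $P_w(\rho)\le(1+\delta)(\rho+h(\rho_1)+h(\rho_2))$ at active times. Using $B(t)\le\bar E$, (15) and (16),

$$\int_0^tP_w(\rho)\le(1+\delta)\left(V_{K-1}+(14J+C)\delta\right)\bar E .$$

This is at most $\kappa\bar E$ for small $\delta$. ■

**Lemma 7** *For fixed $\delta$ and large enough $\Gamma$, Algorithm 2 has $D\le CN^{1/K}D^*$ on instances with at most $N$ packets.*

**Proof:** Let $\nu^2=2D^*$, and fix an offline policy with delay at most $\nu^2$. Let $R_f\le2(\Gamma N)^{1/K}$ be the final value of $R$. With $Y=(B^\circ-B)^+$, we have $D\le\nu^2+\int Y$.

In each phase, put $y=\hat E/\nu$. Call the phase *rich* if $y>R^{(J+1)/2}$, and *ordinary* otherwise. An ordinary phase of level $j$ satisfies $\hat E^2R^{-j}\le R\nu^2$. This holds by definition if $j=J$, and follows from $\hat E^2R^{-j-1}\le\Delta\le\nu^2$ if $j<J$. Since $\hat E$ and $R$ are powers of two and no triple repeats, summing geometric series gives

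$$\sum_{\text{ordinary phases}}\hat ER^{-j/2}\le C\nu\sqrt{R_f}. \tag{17}$$

Call an ordinary phase of level at least 1 a *tracking phase*. In a tracking phase $[s,s')$, let

$$z=(B^\circ-X)^+,\qquad Z=\big(\min\{X,B^\circ(s')\}-B\big)^+ .$$

In all other phases, let $z=0$ and $Z=Y$. Then $Y\le Z+z$ at all times, $Z(0)=0$, and the transmitter is active whenever $Z>0$. Lemma 5 applies with $H\le\hat E$, and $\lambda\hat E=\Gamma\hat E^2R^{-j}$. By (17),

$$\int_0^\infty z\le CR_f\nu^2,\qquad\sum_{\text{tracking phases}}\sup z\le C\nu\sqrt{R_f}. \tag{18}$$

We show that $Z$ decreases at rate at least $\eta$ whenever it is positive, apart from inputs of total size $S\le C\nu\sqrt{R_f}$. There are four cases.

*1) Tracking phases.* When $Z>0$, we have $\dot Z\le\rho_1-\rho\le-\eta$. There is no input.

*2) Ordinary phases of level 0.* When $Z>0$, we have $\dot Z\le\rho^\circ-\eta$. The input is at most $\hat E$ per phase, and (17) bounds the total.

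*3) Rich phases.* Here $N(t)\le R^K\le y^{2K/(J+1)}$. Lemma 4 with $\varrho=\alpha\log y$, together with (2), gives

$$B^\circ(t)\le C\nu\,y^{K/(J+1)}(1+\log y),$$

where $C$ does not depend on $\Gamma$. If $Z>0$, then $B<B^\circ$, and so

$$\rho_2\ge\beta\log\frac{\delta\,y^{1-K/(J+1)}}{C(1+\log y)}\ge\alpha\log y .$$

The last step holds for large $\Gamma$, by (12) and $y>R\ge\Gamma^{1/K}$. Thus, when $Z>0$,

$$\dot Z\le\rho^\circ\,\mathbf 1\{\rho^\circ>\alpha\log y\}-\eta .$$

The input from the rich phases of one epoch is at most $\hat E/g(\alpha\log y)\le C\nu y^{1-\alpha}(1+\log y)$. Since $y>1$ at least doubles between epochs, the total is at most $C\nu$.

*4) Phase boundaries.* Since $Y$ is continuous, at the start of a phase $[s,s')$ we have

$$Z(s)\le Y(s)+b\le Z(s^-)+z(s^-)+b .$$

Here $b=(\min\{A(s^-),B^\circ(s')\}-B^\circ(s))^+$ for a tracking phase, and $b=0$ otherwise. The terms $z(s^-)$ are bounded by (18).

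The $b$ bits all arrive before $s$ and are sent offline during the phase, so they form a single group. Choose $\varrho=O(\log R)$ with $g(\varrho)\ge R^{(J+1)/2}$. Lemma 4 gives

$$b\le\min\{\hat E,\;C\nu\sqrt{\log R}\}.$$

For fixed $(R,j)$, the phases with $\hat E\le\nu$ contribute at most $2\nu$, and there are $O(\log R)$ other tracking phases. Their sum is at most $C\nu(\log R)^{3/2}\le C\nu\sqrt R$. Summing over $j$ and $R$ gives at most $C\nu\sqrt{R_f}$.

This proves the bound on $S$. It follows that $Z\le S$, and that $Z$ is positive for a total time of at most $S/\eta$. Hence,

$$D\le\nu^2+S^2/\eta+\int_0^\infty z\le CR_f\nu^2 .\qquad■$$

Lemmas 6 and 7 prove Theorem 2(a).

### C. Converse Bounds

All instances in this section have a single energy arrival, of size 1, at time 0. The converses therefore hold even when the energy profile is known in advance.

A *stream* of size $b$, rate $\sigma$ and granularity $n$ consists of $n$ packets of size $b/n$. They arrive at times $0,T/n,\dots,(n-1)T/n$ of a *window* of length $T=b/\sigma$. A *block* of mass $m$ consists of $m/b$ identical streams. Consecutive streams and blocks are separated by fixed gaps. The gaps are long enough that each offline policy used below finishes a stream before the next one begins.

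Fix $0<\theta\le\min\{1/2,\sigma\}$. A stream is *late* if the integral of $Q$ over its window exceeds $\theta^2T^2/2$. A block is *late* if more than a fraction $\theta$ of its streams are late.

**Lemma 8** *(i) Serving each stream of a block at constant rate $\sigma'\le\sigma$ takes offline energy $m\,g(\sigma')$ and gives delay at most*

$$mb\left(\frac1{n\sigma}+\frac1{\sigma'}-\frac1\sigma\right).$$

*(ii) If a block is late, then $D\ge\theta^3mb/(2\sigma^2)$.*

*(iii) If a block is not late, then for $\psi=P_w$ and for $\psi=h$, the integral of $\psi(\rho)$ over its windows is at least $(1-\theta)^2(m/\sigma)\,\psi(\sigma-\theta)$.*

**Proof:** Bit $x$ of a stream arrives between times $x/\sigma-T/n$ and $x/\sigma$, and is served at time $x/\sigma'$. This gives (i). Part (ii) follows from the definition.

For (iii), consider a stream that is not late. At some time $t\in[(1-\theta)T,T]$ of its window, $Q(t)\le\theta T/2\le\theta t$. At least $\sigma t$ bits of the stream have arrived by then, so the mean rate on $[0,t]$ is at least $\sigma-\theta$. By Jensen's inequality, the window contributes at least $(1-\theta)T\psi(\sigma-\theta)$. There are at least $(1-\theta)m/b$ such streams. ■

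The *$k$th truncation* of an instance deletes all packets after block $k$. By causality, block $k$ is late with the same probability in the full instance and in its $k$th truncation.

**Proof of Theorem 1(b):** Fix an integer $\Lambda>576\gamma$. Let

$$\theta=\tfrac12,\qquad\sigma=\ell_N,\qquad n=\lceil\Lambda\sigma\rceil,\qquad L=\left\lfloor\frac{\log N}{2\log\Lambda}\right\rfloor .$$

Use $L$ blocks, each of rate $\sigma$, granularity $n$ and mass $m=c_1/\log N$. Block $k$ has stream size $b_k=m\Lambda^{k-L}$. There are at most $n\Lambda^L\le n\sqrt N\le N$ packets when $N$ is large.

In the $k$th truncation, serve block $k-i$ offline at rate $\sigma_i=\max\{\sigma-i,1\}$. By (2), $g(\sigma_i)\le g(1)+C(1+i)e^{-i}g(\sigma)$, and $g(\sigma)\le C\log N$. The total energy is at most $Cm\log N$, which is at most 1 for a small constant $c_1$.

Since $\sigma\le(1+i)\sigma_i$, we have $1/\sigma_i-1/\sigma\le i(i+1)/\sigma^2$. By Lemma 8(i),

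$$D^*\le\frac{mb_k}{\sigma^2}\sum_{i\ge0}\Lambda^{-i}\left(\frac1\Lambda+i(i+1)\right)\le\frac{18\,mb_k}{\Lambda\sigma^2}.$$

If block $k$ were late with probability at least $1/2$, Lemma 8(ii) would give $\mathbb E[D]\ge mb_k/(32\sigma^2)>\gamma D^*$. Hence, every block is late with probability less than $1/2$. Taking the expected energy on the full instance, Lemma 8(iii) and (2) give

$$\kappa\ge\frac{Lm}{8\sigma}P_w\!\left(\sigma-\tfrac12\right)\ge\frac{Lm}{16}\,g\!\left(\frac{\sigma-1/2}{w}\right)\ge c_\gamma\,g(\sigma/w).\qquad■$$

**Proof of Theorem 2(b):** Recursion (4) can be written as

$$U_k=\sup_{\sigma>0}\left[\frac{h(\sigma)}{P(\sigma)}+\left(1-\frac1{g(\sigma)}\right)U_{k-1}\right].$$

Given rates $\sigma_1,\dots,\sigma_K>0$, define $m_k=(1-\sum_{i<k}m_i)/g(\sigma_k)$. Unrolling the recursion shows that $U_K$ is the supremum of $\sum_km_kh(\sigma_k)/\sigma_k$ over these rates.

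Since $\kappa<1+U_K$, we can choose the rates, and then reduce all masses slightly, so that

$$\sum_{i<k}m_i+m_kg(\sigma_k)<1\quad(1\le k\le K),\qquad\sum_km_k\frac{h(\sigma_k)}{\sigma_k}>\kappa-1. \tag{19}$$

Next, choose small $\theta,\xi>0$ with $\sum_km_k<1-\xi$ and

$$1-\xi+(1-\theta)^2\sum_k\frac{m_k}{\sigma_k}\,h(\sigma_k-\theta)>\kappa. \tag{20}$$

None of these quantities depends on $N$.

Let $n=\lfloor(N/2)^{1/K}\rfloor\ge2$. Block $k$ has mass $m_k$, rate $\sigma_k$, granularity $n$ and stream size $m_kn^{k-K}$. After block $K$, one more packet brings the total data to $1-\xi$. There are at most $2n^K\le N$ packets. Also $D^*<\infty$, because $g(0)=1$ allows all data to be sent slowly.

A policy with a finite ratio delivers all data almost surely, and so spends energy $1-\xi+\int h(\rho)$. By (20) and Lemma 8(iii), some block is late almost surely. Hence, some fixed block $k$ is late with probability at least $1/K$. On the $k$th truncation, $\mathbb E[D]\ge c\,n^{k-K}$.

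On this truncation, an offline policy can serve block $k$ at rate $\sigma_k$ and all earlier blocks at a sufficiently small constant rate. This is feasible by (19). Lemma 8(i) gives $D^*\le Cn^{k-K-1}$. The ratio is therefore at least $cn=\Omega(N^{1/K})$. ■

**Proof of Theorem 3:** First let $w=1$ and $\theta=1/2$. Use a constant number $L$ of blocks, and let $n=\lfloor N/L\rfloor$. Block $k$ is a single stream of granularity $n$ and size $m_k=n^{k-L-1}$. Its rate is defined by $m_kg(\sigma_k)=1/2$. For large $n$, we have $1\le\sigma_k=O(\log n)$.

By Lemma 8(iii) and (2), a block that is not late costs energy at least $c_2>0$, where $c_2$ does not depend on $L$. Choose $L>\kappa/c_2$. Then some block $k$ is late with probability at least $1/L$, and on the $k$th truncation,

$$\mathbb E[D]\ge\frac{m_k^2}{16L\sigma_k^2}.$$

Offline, serve block $k$ at rate $\sigma_k$ and the earlier blocks at rate 1. This is feasible for large $n$, and gives $D^*\le m_k^2(1/(n\sigma_k)+4/n^2)$. The ratio is $\Omega(n/\log n)$.

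Now let $\kappa=1$, and release a packet of size $1/2$ at time 0. A policy that delivers it has $\int_0^th(\rho)\ge\xi$ with positive probability, for some $t$ and some $\xi\in(0,1)$. Release a second packet of size $(1-\xi)/2$ after time $t$. The total data is $1-\xi/2$, so $D^*<\infty$. With positive probability, the causal policy would need energy at least $1+\xi/2$ to finish. Hence, $\mathbb E[D]=\infty$. ■

## IV. NUMERICAL RESULTS

We illustrate Theorem 2 for $r(p)=\log(1+p)$ and $w=2$. Substituting $u=e^{\rho/2}$ turns (4) into

$$V_k=V_{k-1}+\max_{u>1}\frac{2(u-1-V_{k-1}\log u)}{u^2-1}.$$

The approximate values are:

| $k$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| $V_k$ | 1.225 | 1.399 | 1.545 | 1.672 | 1.787 | 1.892 | 1.990 | 2.081 |

With doubled bandwidth, an energy margin of 20% thus gives an optimal ratio of $\Theta(N)$. A margin of 30% gives $\Theta(\sqrt N)$, and a margin of 50% gives $\Theta(N^{1/3})$.

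The case $w=\kappa=2$ describes a causal transmitter that obtains exactly twice the offline rate from the same harvested power. Since $V_7<2<V_8$, its optimal competitive ratio is $\Theta(N^{1/8})$. By Theorem 1, attaining the offline minimum with $w=2$ requires an energy factor of order $\sqrt{\log N/\log\log N}$.

## V. CONCLUSIONS

For a non-fading link with unlimited storage and a Gaussian-type rate function, we showed that bandwidth and energy margins can replace the knowledge of future arrivals assumed in [2]. For any fixed bandwidth factor above one, a rule based on elapsed busy time attains the offline minimum delay with an energy factor of optimal order. With constant margins, the exponent of the optimal competitive ratio falls through the values $1,1/2,1/3,\dots$ at explicit thresholds.

At a threshold $\kappa=V_K$ with $K\ge1$, our bounds place the ratio only between $\Omega(N^{1/(K+1)})$ and $O(N^{1/K})$. We have not optimized the constants. Fading, finite batteries, and rate functions outside (1) remain open.
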